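# Recursive and decomposable approximations to graphical models of bounded degree

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A graphical model for a contingency table is a recursive model only if it is decomposable. We show that this remains true, up to explicit factors, when equality is replaced by approximation. The graph is assumed to have degree at most Δ. Error means Kullback–Leibler divergence divided by the logarithm of the number of categories, in the worst case over all tables in the model and all numbers of categories. Suppose that each table is approximated by its own best recursive model with at most *k* parents per response. Then one fixed decomposable model, with cliques of size O{Δ²*k* log(Δ*k*)}, has a worst error at most 144Δ times as large. Hence a class of graphs of bounded degree admits arbitrarily good recursive approximations per variable, with boundedly many parents, if and only if it is hyperfinite. The tables that give the sharp lower bound have very many categories. A weaker bound holds with a number of categories that does not depend on the number of variables.

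*Some key words:* Data reduction; Decomposable model; Directed graph; Graphical model; Hyperfinite graph; Kullback–Leibler divergence; Matroid intersection; Recursive model; Treewidth.

## 1. INTRODUCTION

Wermuth & Lauritzen (1983) proved that a list of missing edges defines the same model in the undirected and in the recursive reading exactly when the list is reducible. The decomposable models are thus the intersection of the two classes. A standard consequence is that a graphical model lies inside a recursive model with at most *k* parents per response if and only if its graph has treewidth at most *k* (Koller & Friedman, 2009, §4.5).

In a large table one asks only for a good fit, and then the exact theorem gives no guidance. Recursive models are far more flexible than decomposable ones. Their graphs may have few parents and yet large treewidth, and the ordering and parents may be adapted to the table at hand. Approximations of this kind are widely used (Chow & Liu, 1968; Vecchia, 1988; Quinn, Pinar & Kiyavash, 2015), as are decomposable approximations with small cliques (Srebro, 2001). Weak dependence can make a recursive description accurate on graphs that are far from decomposable. For instance, Alpeev (2017) expresses the entropy of Gibbs measures satisfying Dobrushin's condition through conditional entropies in a random ordering. We know of no earlier result that determines on which graphs this succeeds for every table.

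We answer the question for graphs of degree at most Δ, in the worst case over all numbers of categories. Both the recursive and the decomposable error are governed by the number of edges that must be deleted to make the treewidth small. The factor lost in the error depends on Δ alone, and on neither *k* nor the number of variables.

The difficulty is to find one table that defeats all orderings and all choices of parents. Parity checks are the natural first attempt, since their triangular encoding generally leaves a gap (Richardson & Urbanke, 2001). The phenomenon of spatial coupling (Kudekar, Richardson & Urbanke, 2011) suggests that they cannot be relied on for a general graph. We therefore add main effects that concentrate a linear code on the minimizers of a quadratic form. This removes most of the entropy, while leaving the entropies of the relevant small margins essentially unchanged. Related uses of quadratic forms occur in Behrend (1946), in the orthogonal representations of Lovász, Saks & Schrijver (1989), and in the iterated stresses of Connelly & Gortler (2015).

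We first explain the device for a cycle and fix the notation. Secondly we bound the error of decomposable models from above, and thirdly that of recursive models from below. Fourthly we combine the bounds and apply them to two kinds of graph. The longer proofs are in the Appendix.

## 2. THE CYCLE

Let $t\ge4$ variables form a cycle, each with categories $1,\dots,L$, and put

$$Q(x)=(t-1)\sum_{i=1}^{t-1}(x_{i+1}-x_i)^2-(x_t-x_1)^2 .$$

The table proportional to $\exp\{-\theta Q(x)\}$ belongs to the graphical model of the cycle. By the Cauchy–Schwarz inequality $Q\ge0$, with equality exactly for arithmetic progressions. As $\theta\to\infty$ the table therefore tends to the uniform distribution on the progressions.

For fixed $t$ and large $L$, this limit has entropy $2\log L+O(1)$. Each single variable has entropy $\log L+O(1)$, and each pair determines the progression. One parent thus tells almost nothing about a response. Every recursive model with at most one parent per response has divergence at least $(t-2)\log L-O(1)$.

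The restriction $x_{i-1}-2x_i+x_{i+1}=0$ is not attached to any edge. It holds because the interior values minimize a sum of squares given the two end values, and the last term of $Q$ subtracts the minimum. We shall use this idea with many end values and with a linear code in place of the path.

The example also shows that comparisons must allow a change in $k$. Deleting one edge gives a tree, but two parents are needed for a good fit.

## 3. THE *t*-DIMENSIONAL TABLE

### 3·1. *Notation*

Let $G$ be an undirected graph on a set $V$ of $t$ variables, with all degrees at most $\Delta$, where $\Delta\ge2$. Its graphical model consists of the strictly positive tables $p$ that are products of functions on the cliques of $G$. Each variable has at most $L\ge2$ categories, and $H$ denotes entropy.

A recursive model is given by an ordering of $V$ and, for each $v$, a set $A_v$ of earlier variables, its parents. Our orderings run in the direction of generation, and background variables are ordered like all others. The least Kullback–Leibler divergence from $p$ to a member of the model is

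$$\sum_{v\in V}H(X_v\mid X_{A_v})-H(X_V). \tag{3·1}$$

For $k\ge1$, let $\rho_k(p)$ be the minimum of (3·1) over all orderings and all parent sets of size at most $k$. The parents need not be near $v$ in $G$. Define

$$R_k(G)=\sup\ \rho_k(p)/\log L ,$$

where the supremum is over all $L$ and all $p$ in the graphical model. Since $\rho_k$ is continuous, limits of such tables may be admitted. In particular we may impose hard restrictions on the pairs of variables joined by edges.

For a fixed decomposable model, take the corresponding supremum of its divergence divided by $\log L$. Let $D_k(G)$ be the least value over decomposable models with cliques of size at most $k+1$. These models are recursive with at most $k$ parents, so $R_k(G)\le D_k(G)$. For $R_k$ the model is chosen after the table, and for $D_k$ before it.

### 3·2. *Undirected graphs*

A graph has treewidth at most $w$ if it is a subgraph of a decomposable graph with cliques of size at most $w+1$. Let $e_w(G)$ be the least number of edges whose deletion leaves treewidth at most $w$. For a vertex set $X$, write $\partial X$ for the edges with exactly one end in $X$, and $E(X)$ for those with at least one.

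We use three known facts. For the first two see Harvey & Wood (2017). The third follows from the approximate max-flow min-cut theorem of Linial, London & Rabinovich (1995) and Aumann & Rabani (1998).

(a) Suppose that the treewidth is at most $w$ and the vertices have nonnegative weights. Then some set of at most $w+1$ vertices leaves components each carrying at most half the total weight. These can be grouped into two classes, each carrying at most two thirds.

(b) A graph of treewidth $w$ has a *well-linked* set $T$ of size $w+1$: any two subsets of $T$ of equal size are joined by that many disjoint paths. Subsets of $T$ are again well-linked, and for all $X$

$$|\partial X|\ge\min(|X\cap T|,\,|T\setminus X|). \tag{3·2}$$

(c) If (3·2) holds and $|T|=K\ge2$, then a flow of $1/K$ can be sent simultaneously between every two points of $T$, with at most $C_0\log K$ on each edge. Here $C_0\ge1$ is an absolute constant.

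## 4. APPROXIMATION BY DECOMPOSABLE MODELS

**PROPOSITION 1.** *If $G$ has degree at most $\Delta$ and $k\ge13\Delta(w+1)$, then $D_k(G)\le6e_w(G)$.*

Put $s=\Delta(w+1)$ and $e=e_w(G)$. Let $F$ be a set of $e$ edges such that $G-F$ has treewidth at most $w$. Starting from the single part $V$, we refine a partition and enlarge $F$, so that all edges between parts lie in $F$.

Suppose that a part contains $x>12s$ ends of edges in $F$. Apply (a) to this part in $G-F$, with the ends as weights. Add the separator to one of the two classes, and add to $F$ the at most $s$ edges joining it to the other. The new parts contain $x_1$ and $x_2$ ends, where

$$x\le x_1+x_2\le x+2s,\qquad x_i\le\tfrac23x+s .$$

Hence $x_i>3s$. The sum of $x-3s$ over the parts starts below $2e$, stays positive, and drops by at least $s$ at each step. The process therefore stops with $|F|\le3e$.

In a final part $Z$, let $B_Z$ be the set of ends of edges in $F$, so that $|B_Z|\le12s$. The margin of $p$ on $Z$ factorizes over the graph induced on $Z$ with $B_Z$ made complete. This graph has treewidth at most $w+12s\le k$. Thus the product of the margins on the parts lies in a decomposable model that does not depend on $p$.

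Given $X_{B_Z}$, the variables in $Z$ are independent of those outside. The divergence from $p$ to the product is therefore

$$\sum_ZH(X_Z)-H(X_V)\le\sum_ZH(X_{B_Z})\le6e\log L ,$$

which proves the proposition.

## 5. APPROXIMATION BY RECURSIVE MODELS

The main result says that adapting the ordering and the parents gains little in the worst case.

**PROPOSITION 2.** *There is an absolute constant $C$ such that, for every graph $G$ of degree at most $\Delta$, every $k\ge1$ and every $w\ge C\Delta k\log(\Delta k)$,*

$$R_k(G)\ge\frac{e_w(G)}{24\Delta}.$$

*The bound is approached by tables having only main effects and two-factor interactions.*

The proof, given in the Appendix, has three ideas. Linear programming duality turns a large value of $e_w(G)$ into a linear code $U$ of large dimension, defined by equations on the edges. A quadratic form then selects a subspace $W$ of much smaller dimension that has the same projections as $U$ on all small sets of coordinates. Finally, the form is written as a sum of main effects. The entropy of the resulting table reflects the dimension of $W$, whereas the conditional entropies in (3·1) reflect that of $U$.

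In this construction $L$ depends on $G$ and is very large. The next result avoids that dependence, at the price of a logarithm and a higher power of $\varepsilon$.

**PROPOSITION 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and let $\ell$ be the least multiple of $4$ exceeding $C(\Delta/\varepsilon)^2\log(k\Delta/\varepsilon)$. Suppose that $G$ has degree at most $\Delta$, and that more than $\varepsilon t$ edges must be deleted to leave components of at most $32(k+1)(2\ell+1)^2$ vertices. Then, for some $L$ depending only on $k$, $\Delta$ and $\varepsilon$, the graphical model contains a table with*

$$\rho_k(p)\ge\frac{\varepsilon}{150\,\Delta\,\ell}\;t\log L .$$

## 6. THE INTERSECTING CLASS OF MODELS

Propositions 1 and 2 together give the approximate form of the theorem of Wermuth & Lauritzen (1983).

**PROPOSITION 4.** *There is an absolute constant $C'$ such that, for every graph of degree at most $\Delta$, every $k\ge1$ and every $k'\ge C'\Delta^2k\log(\Delta k)$,*

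$$D_{k'}(G)\le144\,\Delta\,R_k(G).$$

A class of graphs is *hyperfinite* (Elek, 2007) if, for each $\varepsilon>0$, each member can be broken into components of size at most $K(\varepsilon)$ by deleting at most $\varepsilon t$ edges.

**PROPOSITION 5.** *For a class of graphs of bounded degree the following statements are equivalent, all limits being uniform over the class:*

(i) $R_k(G)/t\to0$ *as* $k\to\infty$;

(ii) $D_k(G)/t\to0$ *as* $k\to\infty$;

(iii) $e_w(G)/t\to0$ *as* $w\to\infty$;

(iv) *the class is hyperfinite.*

Proposition 2 shows that (i) implies (iii), Proposition 1 shows that (iii) implies (ii), and (ii) trivially implies (i). Components of bounded size have bounded treewidth, so (iv) implies (iii). Conversely, repeated use of (a) shows that graphs of bounded degree and bounded treewidth are hyperfinite, so (iii) implies (iv).

## 7. TWO EXAMPLES

Consider first a cubic box in the $d$-dimensional lattice, where $d\ge2$. A cube of side $m$ has treewidth of order $m^{d-1}$, and deleting an edge lowers the treewidth by at most one. Cutting the box into cubes shows that $e_w(G)/t$ is of order $w^{-1/(d-1)}$ once the box is large enough. For $k\ge2$ and all sufficiently large boxes we obtain

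$$c_d\,(k\log k)^{-1/(d-1)}\le R_k(G)/t\le D_k(G)/t\le C_d\,k^{-1/(d-1)} .$$

Up to the logarithm, no choice of ordering and parents improves on the decomposable rate. Proposition 2 may here be applied to each cube separately, so that $L$ need depend only on $k$ and $d$.

Consider next graphs in which every degree is three and the length of the shortest cycle tends to infinity. A subgraph of treewidth at most $w$ can be broken into components of bounded size by deleting an arbitrarily small fraction of edges, and these components are eventually trees. Hence $e_w(G)\ge t/2-o(t)$, and for every fixed $k$

$$\liminf R_k(G)/t\ge1/144 .$$

Although every neighbourhood looks like a tree, the worst error per variable stays above a constant that does not depend on $k$. No global expansion of the graphs is assumed.

Thus, for bounded degree and unrestricted numbers of categories, a graphical model is nearly recursive only when it is nearly decomposable. We have not decided whether Proposition 5 holds with $L$ fixed, for instance for binary variables. Nor do we know whether the logarithm in Proposition 4 or the dependence on $\Delta$ can be removed.

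## APPENDIX

### *Proof of Proposition 2*

Put $\kappa=4\Delta(k+1)$, and let $K$ be the least integer with

$$K\ge24\kappa,\qquad K\ge6C_0\kappa\log K. \tag{A·1}$$

Then $9K\le C\Delta k\log(\Delta k)$ for an absolute $C$, so it suffices to treat $w=9K$. We may assume that $G$ has treewidth greater than $K$, since otherwise $e_w(G)=0$.

*Step 1. Division into pieces.* Consider the partitions of $V$ in which every part induces treewidth greater than $K$. Choose one that maximizes $\kappa$ times the number of parts minus the number of edges between parts. Call the induced subgraphs *pieces*, and let there be $P$ of them. Comparison with the trivial partition shows that fewer than $\kappa P$ edges join different pieces. Moreover, no piece has a cut of fewer than $\kappa$ edges with both sides of treewidth greater than $K$.

Fix a piece $\Gamma$. Until the end of Step 5, degrees, $\partial X$ and $E(X)$ refer to $\Gamma$. Choose a well-linked set $T$ of $K$ *terminals*. If $\Gamma$ has treewidth greater than $9K$, choose $T$ inside a well-linked set $T^+$ of size $9K$.

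Call a vertex set *small* if it is contained in a set $X$ with $|\partial X|<\kappa$ and $|X\cap T|<\kappa$. Single vertices are small. Let $\pi(\Gamma)$ be the least number of edges between the parts of a partition of $\Gamma$ into small sets. By (3·2), each part has at least as many boundary edges as terminals, so

$$\pi(\Gamma)\ge K/2. \tag{A·2}$$

We claim that $e_{9K}(\Gamma)\le\pi(\Gamma)$. Only the case of treewidth greater than $9K$ needs proof. Let $|\partial X|<\kappa$ and $|X\cap T|<\kappa$. Applying (3·2) to $T^+$ gives $|X\cap T^+|<\kappa$.

Suppose that $\Gamma-X$ had treewidth at most $K$. Take a separator of it as in (a), with unit weights on $T^+$, and add the ends of $\partial X$ outside $X$. This gives a set $S$ of at most $2K$ vertices such that each component of $\Gamma-S$ has at most $9K/2$ points of $T^+$. At least $7K$ points of $T^+$ lie outside $S$. The components can therefore be grouped into two classes with more than $2K$ such points each, contrary to (b).

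Thus $\Gamma-X$ has treewidth greater than $K$, and so $X$ induces treewidth at most $K$. This proves the claim. Together with (A·2) it gives

$$e_{9K}(G)\le\kappa P+\sum_\Gamma\pi(\Gamma)\le2\sum_\Gamma\pi(\Gamma). \tag{A·3}$$

*Step 2. Weights.* For weights $0\le\alpha_v\le1$ on the vertices and $\beta_e\ge0$ on the edges of $\Gamma$, put

$$\nu(X)=\sum_{v\in X}\alpha_v-\sum_{e\in E(X)}\beta_e .$$

Maximize $\nu(\Gamma)$ subject to $\nu(X)\le0$ for all small $X$. Fix a rational optimum and call its value $\gamma$. For any $X$, setting the weights outside $X$ and $E(X)$ to zero preserves feasibility, because subsets of small sets are small. Hence $\nu(X)\le\gamma$ for all $X$.

By duality there are $y_X\ge0$, indexed by the small sets, and $z_v\ge0$, such that

$$\sum_vz_v=\gamma,\qquad \sum_{X\ni v}y_X\ge1-z_v,\qquad \sum_{X:\,e\in E(X)}y_X\le1 .$$

We round these as in Kleinberg & Tardos (2002). Give the sets $X$ independent exponential clocks with rates $y_X$, and assign each vertex to the first set containing it. Vertices never assigned form parts by themselves.

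For an edge $uv$, let $m\le1$ be the total rate of the sets containing $u$ or $v$. Those containing both have total rate at least $2-z_u-z_v-m$. If $m>0$, the edge is therefore cut with probability at most

$$2-(2-z_u-z_v)/m\le z_u+z_v$$

when $z_u+z_v\le1$. The bound $z_u+z_v$ is trivial in all other cases. Summing over the edges and using (A·1) and (A·2), we find

$$\gamma\ge\pi(\Gamma)/\Delta\ge12\kappa/\Delta. \tag{A·4}$$

*Step 3. A linear code.* Take a positive integer $N$, the same for all pieces, for which the counts below are integers. Give each vertex $v$ a set $J_v$ of $N\{\alpha_v+\deg(v)/\Delta\}\le2N$ coordinates, and let $J$ be their disjoint union. Give each edge $e=uv$ a set of $N(\beta_e+2/\Delta)$ homogeneous linear equations in the coordinates $J_u\cup J_v$. Choose integer coefficients in general position, so that every submatrix has the largest rank its pattern of zeros allows. Let $U\subseteq\mathbb R^J$ be the space of solutions.

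For a vertex set $X$, the number of coordinates at $X$ minus the number of equations on $E(X)$ is

$$N\{\nu(X)-|\partial X|/\Delta\}. \tag{A·5}$$

For $Y\subseteq J$, let $u(Y)$ be the dimension of the subspace of $U$ supported in $Y$. By König's theorem, $u(Y)$ is the maximum over $Y'\subseteq Y$ of $|Y'|$ minus the number of equations involving $Y'$. In particular $\dim U=N\gamma$.

Put $a=N\kappa/\Delta=4N(k+1)$. At each terminal mark $2a/K$ coordinates. This is possible because terminals have positive degree and $2a/K\le N/\Delta$. The set $M$ of marked coordinates has size $2a$. We claim that

$$u(Y)+u(J\setminus Y)\le\dim U-a\quad\text{whenever } Y\cap M=\emptyset \text{ and } u(Y)>0. \tag{A·6}$$

Suppose not. Let $Y_1\subseteq Y$ and $Y_2\subseteq J\setminus Y$ attain the maxima in König's formula. Let $X_1$ and $X_2$ be the sets of vertices at which they have coordinates. Put $X=X_1\cup X_2$ and $m=|E(X_1)\cap E(X_2)|$. The sets $Y_1$ and $Y_2$ are disjoint, and the equations on $m$ edges are counted twice. Hence (A·5) gives

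$$u(Y)+u(J\setminus Y)\le N\gamma-N(|\partial X|+2m)/\Delta .$$

It follows that $|\partial X|+2m<\kappa$. Each edge of $\partial X_i$ lies in $\partial X$ or in $E(X_1)\cap E(X_2)$, so $|\partial X_i|<\kappa$ for $i=1,2$.

Since $u(Y)>0$, we have $\nu(X_1)>0$, and $X_1$ is not small. By (3·2) it contains all but fewer than $\kappa$ terminals. If $u(J\setminus Y)>0$, the same holds for $X_2$. Then $X_1\cap X_2$ contains at least $K-2\kappa$ terminals, whence $2m\ge K-2\kappa\ge\kappa$, a contradiction.

Therefore $u(J\setminus Y)=0$. But $Y_1$ omits the marked coordinates at $X_1$, of which there are at least $a$. Thus $u(Y)\le N\gamma-a$, again a contradiction. This proves (A·6).

*Step 4. A subspace with the same small projections.* For $A\subseteq J$, write $U_A=\{x\in U:x_A=0\}$, and let $U|_A$ be the projection of $U$ on $A$. Given positive numbers $c_j$, put $\langle x,y\rangle=\sum_jc_jx_jy_j$. Let $W$ be the orthogonal complement of $U_M$ in $U$. Then $\dim W\le2a$. We claim that the $c_j$ can be chosen rational and such that

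$$W|_A=U|_A\quad\text{for all } A\subseteq J \text{ with } |A|\le a. \tag{A·7}$$

Fix $A$. Equality in (A·7) means that $W+U_A=U$. Equivalently, no nonzero element of $U_M$ is orthogonal to $U_A$, so that the bilinear form has rank $\dim U_M$ on $U_M\times U_A$.

It suffices to attain this rank for one real vector $c$. It is then attained outside a proper algebraic set, and there are only finitely many $A$. We may take for $c$ the indicator of a set of $\dim U_M$ coordinates that are linearly independent as functionals both on $U_M$ and on $U_A$.

By the matroid intersection theorem (Edmonds, 1970), such a set exists if, for all $Y\subseteq J$,

$$\dim(U_M|_{J\setminus Y})+\dim(U_A|_Y)\ge\dim U_M .$$

The first term equals $\dim U_M-u(Y\setminus M)$. It is therefore enough to show that $\dim(U_A|_Y)\ge u(Y)$ when $Y\cap M=\emptyset$ and $u(Y)>0$. This follows from (A·6), because

$$\dim(U_A|_Y)\ge\dim(U|_Y)-|A|\ge\dim U-u(J\setminus Y)-a\ge u(Y).$$

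Hence (A·7) holds.

For $z\in U|_M$, let $\Phi(z)$ be the minimum of $\langle x,x\rangle$ over all $x\in U$ with $x_M=z$. Define $\Phi$ arbitrarily elsewhere. By orthogonality, for $x\in U$,

$$\langle x,x\rangle-\Phi(x_M)\ge0,\quad\text{with equality exactly when } x\in W. \tag{A·8}$$

*Step 5. The table.* The term $\Phi(x_M)$ involves all the terminals. To make it a main effect we copy the marked coordinates to one vertex. To keep the number of copies at each vertex small, we use several replicates with different destinations.

A *routing* consists of a terminal, called the hub, and a path from every terminal to the hub. Choose the hub uniformly and the paths according to the flows in (c). The expected number of paths through any vertex is then at most

$$2C_0\Delta\log K+1\le3C_0\Delta\log K .$$

These bounds are linear in the probabilities of the routings and hold strictly, so the probabilities may be taken rational. We obtain a list of $n$ routings with the same bound on average, and $n$ may be taken equal for all pieces.

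Let $B$ be a large integer. For each routing in the list introduce a replicate $x\in\{-B,\dots,B\}^J$. In each replicate, the variable $X_v$ records $x_{J_v}$. For each path through $v$, it also records a copy of the marked coordinates of the terminal where that path starts. By (A·1), the average number of copied coordinates at $v$ per replicate is at most

$$(2a/K)\,3C_0\Delta\log K\le N .$$

We may therefore take $L=(2B+1)^{3Nn}$.

Impose the equations of $U$ in every replicate, and require the copies to agree with their source along each path. Each restriction concerns one vertex or one edge. Give each admissible configuration the weight

$$\exp\Big[-\theta\sum_{\text{replicates}}\{\langle x,x\rangle-\Phi(x_M)\}\Big],$$

where $\Phi$ is evaluated on the copies held by the hub. The exponent is a sum of main effects.

Let $\theta\to\infty$. By (A·8), the replicates become independent and uniform on the integer points of $W$ in $[-B,B]^J$. Take the product of these distributions over the pieces. The resulting table $p$ is a limit of positive tables with only main effects and two-factor interactions along edges of $G$.

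*Step 6. The divergence.* Since $W$ is rational, it has of order $B^{\dim W}$ integer points in the box. Their projections on $A\subseteq J$ number $O\{B^{\dim(W|_A)}\}$, and each fibre has $O\{B^{\dim W-\dim(W|_A)}\}$ points. Thus, within one replicate and as $B\to\infty$,

$$H(x_A)=\dim(W|_A)\log B+O(1). \tag{A·9}$$

Fix any ordering and any parent sets of size at most $k$. Parents in other pieces are irrelevant, by independence. For $v$ in $\Gamma$, let $Z_v$ be the union of $M$ and the sets $J_{v'}$ for all earlier $v'$ in $\Gamma$. Put

$$d_v=\dim(U|_{Z_v\cup J_v})-\dim(U|_{Z_v}).$$

The sum telescopes, and $\sum_vd_v\ge N\gamma-2a$.

In a given replicate, let $A\subseteq Z_v$ be the set of coordinates recorded by the parents of $v$, either directly or as copies. The parents hold at most $Nk$ copies on average, and hence at most $2Nk$ in at least half of the replicates. In those replicates $|A\cup J_v|\le4N(k+1)=a$. By (A·7) and (A·9),

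$$\begin{aligned}H(x_{J_v}\mid x_A)&=\{\dim(U|_{A\cup J_v})-\dim(U|_A)\}\log B+O(1)\\&\ge d_v\log B+O(1).\end{aligned}$$

The inequality holds because $A\subseteq Z_v$ and rank is submodular. The replicates are independent, so

$$H(X_v\mid X_{A_v})\ge\tfrac12nd_v\log B+O(1).$$

On the other hand, the joint entropy of the piece is at most $2an\log B+O(1)$. The piece therefore contributes to (3·1) at least

$$n(\tfrac12N\gamma-3a)\log B+O(1)\ge\tfrac14nN\gamma\log B+O(1),$$

where we have used (A·4). There are finitely many recursive models, so the remainder is uniform over them. Divide by $\log L=3Nn\log(2B+1)$ and let $B\to\infty$. By (A·4) and (A·3),

$$R_k(G)\ge\sum_\Gamma\frac{\pi(\Gamma)}{12\Delta}\ge\frac{e_{9K}(G)}{24\Delta},$$

which completes the proof.

### *Proof of Proposition 3*

Put $K=32(k+1)(2\ell+1)^2$. Repeatedly remove a set $X$ of at most $K$ vertices that has fewer than $\varepsilon|X|/2$ edges to the remaining vertices. This cuts at most $\varepsilon t/2$ edges. By hypothesis the final graph $\Gamma$ has more than $\varepsilon t/2$ edges, and so it has $h\ge\varepsilon t/\Delta$ vertices.

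Let $P$ be the symmetric random walk on $\Gamma$ that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays in place. Sets of at most $K$ vertices have conductance at least $\phi=\varepsilon/(4\Delta)$.

We use the truncation argument of Goel, Montenegro & Tetali (2006). Let $f$ be a probability vector with $\|f\|_2^2\ge4/K$. Then $g=(f-\|f\|_2^2/4)_+$ is supported on at most $K$ vertices, and $\|g\|_2^2\ge\|f\|_2^2/2$. Cheeger's inequality for $g$ gives

$$f^{\mathsf T}(I-P)f\ge g^{\mathsf T}(I-P)g\ge\phi^2\|f\|_2^2/4 .$$

Since $P$ is nonnegative definite, $\|Pf\|_2^2\le(1-\phi^2/4)\|f\|_2^2$. For $C$ large enough it follows that

$$P^s(u,v)\le\max(4/K,\ e^{-\ell\phi^2/16})=4/K\qquad(s\ge\ell/2). \tag{A·10}$$

Fix a recursive model with at most $k$ parents, and let $v_{-\ell},\dots,v_\ell$ be a stationary walk. Call a vertex on the walk *fresh* if none of its parents is on the walk. The earliest vertex on the walk, in the ordering of the model, is always fresh.

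By reversibility, the earliest vertex of the half $v_0,\dots,v_\ell$ is visited at a position at least $\ell/2$ with probability at least $1/2$. Given $v_0$, the two halves are independent and identically distributed. With probability at least $1/4$, both halves therefore visit their earliest vertex at least $\ell/2$ steps from the centre.

These two vertices are distinct and fresh unless $v_j\in A_{v_i}\cup\{v_i\}$ for some $i$ and $j$ with $|i-j|\ge\ell/2$. By (A·10), that event has probability at most $(2\ell+1)^2(k+1)4/K=1/8$. Thus the walk has two fresh vertices with probability at least $1/8$.

Freshness depends only on the parents within distance $2\ell$ in $\Gamma$. There are at most $\exp(3\ell kh\log\Delta)$ choices for these. Draw $m=Nh$ independent walks, where $N=\lceil3000\,\ell k\log\Delta\rceil$. By Hoeffding's inequality, with probability greater than $1/2$, every recursive model gives two fresh vertices to at least $m/10$ of the walks.

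Discard each walk that meets a vertex lying on more than $2(2\ell+1)N$ other walks. By Chernoff's bound a given walk is discarded with probability at most $1/100$. Hence at most $m/20$ walks are discarded, with probability at least $4/5$. Fix a sample for which both events occur.

Attach an independent fair bit to each retained walk, and let $X_v$ record the bits of the walks through $v$. We may take $L=2^{7\ell N}$. The table is defined by equalities along edges, so it is a limit of tables in the graphical model.

Each retained walk contributes $\log2$ to the joint entropy. It also contributes $\log2$ to the sum of conditional entropies for each of its fresh vertices. Hence (3·1) is at least

$$(m/20)\log2=h\log L/(140\,\ell)$$

for every recursive model. A sufficiently close positive table satisfies the stated bound.
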